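# The very high voltage expansion of the loss determines a DC power network with generic injections

Claude

*Autonomous unpublished manuscript*

**Abstract:** The loss in a direct current network with prescribed nonzero power injections has an analytic expansion in the inverse of the reference voltage. We ask whether this scalar series determines the network. The graph may be any connected graph, and the conductances may take any positive values. For almost all injections, no other network with at most as many nodes has the same series. For almost all injections of one sign, no restriction on size is needed: the networks with the same series are exactly those obtained by splitting nodes. We deduce that a network with $n$ nodes besides the reference node, $m$ lines and generic injections is identified, among networks that are not larger, by $m+n+1$ exact readings of the power at the reference node, for almost every choice of the voltages.

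**Key-words:** Electrical networks, inverse problems, asymptotic analysis, identification of topology, real algebraic curves.

**AMS subject classifications.** 94C15, 90C31, 14H05

**1. Introduction.** Bonnans [2] studied the minimal loss in a direct current (DC) network whose reference voltage tends to infinity. Under qualification hypotheses he showed that it has an analytic expansion in a small parameter. He also recalled that the power equation has $2^n$ real solutions when positive powers are prescribed at $n$ nodes, and then kept only the solution near the nominal voltage.

We consider the converse problem: how much of the network can be read from the expansion? With injections of constant current the loss would not depend on the reference voltage, and would give a single number. With injections of constant power, it generically gives the graph, all the conductances and all the injections. The discarded solutions are the reason. They are reached from the expansion by analytic continuation, and at very high voltage each of them behaves as if some set of nodes were short-circuited. The series thus contains, without labels, the results of all short-circuit tests on the network.

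Earlier identification results use many points of measurement. For linear networks, the theory of [4] recovers critical circular planar networks from their full boundary response. For power networks, the method of [15] measures every node that carries an injection. Those of [3], [11] treat radial networks in a linearized model, with data at all terminal nodes. In [1], unknown loads are found by probing a known network. See [5] for a survey. We know of no earlier result that identifies a meshed network from one node, with all other nodes and their injections unknown.

We prove three results. Each holds for every connected graph and all conductances, provided that the injections are generic. Nodes without injection are supposed to have been eliminated.

- For injections of arbitrary signs, the first $4^n$ coefficients determine the network among those with at most $n$ nodes (Theorem 5.2).
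- If all nodes are loads, or all are generators, the full series determines the network among networks of any size, up to splitting of nodes (Theorem 6.4).
- The series can be replaced by $m+n+1$ exact readings at the reference node, at almost any voltages, if we compare with networks having at most $n$ nodes and $m$ lines (Theorem 7.1).

Several ideas come from elsewhere. That nonlinearity can help in inverse problems is well established [9]. In [12] it allows measurement at one point, although the input there ranges over a function space. Fefferman [6] identified neural networks by analytic continuation of their output. Analytic continuation of the power flow underlies the method of [14], and monodromy is used in [10] to compute many solutions from one. The dimension count of section 7 follows [13].

Section 2 states the problem. Section 3 describes all the solutions at very high voltage, and section 4 contains two combinatorial lemmas. Sections 5 and 6 prove the uniqueness theorems. Section 7 deals with finitely many measurements.

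**Table of notations**

- $\mathcal S$: the $n$ nodes other than the reference node $0$,
- $Y$, $Z$: matrix of conductances, and its Laplacian,
- $P$, $V$, $z=V_0$: injected powers, voltages, reference voltage,
- $W=V^tZV$: loss,
- $\mathcal A$: family of the connected sets of nodes that contain $0$,
- $\partial A$: nodes outside $A$ having a neighbor in $A$,
- $C_A$: effective conductance between $0$ and the complement of $A$,
- $\mathbf 1$: vector of ones,
- $x\cdot y$: componentwise product.

**2. Setting of the inverse problem.** A *network* $N=(Y,P)$ has nodes $\{0\}\cup\mathcal S$, with $n=|\mathcal S|\ge1$. Node $0$ is never counted in the number of nodes. The matrix $Y$ is symmetric and nonnegative, with zero diagonal. The pairs with $Y_{kl}>0$ are the lines, and they form a connected graph. The injections $P_k$, $k\in\mathcal S$, are nonzero real numbers. Two networks are *isomorphic* if they differ by a renumbering of $\mathcal S$. Primes will always refer to a second network.

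Set $(ZV)_k=\sum_lY_{kl}(V_k-V_l)$. The submatrix $Z_{BB}$ is positive definite for every nonempty $B\subset\mathcal S$. The power equation is

$$V_0=z,\qquad V_k(ZV)_k=P_k\quad(k\in\mathcal S).\tag{1}$$

Since the currents sum to zero, every solution satisfies

$$W=z(ZV)_0+\sum_kP_k=\sum_kP_k(1-z/V_k).\tag{2}$$

Let $v(\varepsilon)$ be the minimum of $W/2$ over the real solutions of (1) with $z=\varepsilon^{-1/2}$. This is the optimal value of [2], with $V^R=1$, no bounds on the voltages, and equal lower and upper bounds on the powers. For small $\varepsilon>0$ (see also Lemma 3.2),

$$v(\varepsilon)=\sum_{j\ge1}v_j\varepsilon^j,\qquad v_1=\tfrac12P^tZ_{\mathcal S\mathcal S}^{-1}P.\tag{3}$$

We call (3) the *expansion* of $N$. The coefficient $v_j$ is homogeneous of degree $j+1$ in $P$.

Two operations cannot be detected from the expansion. The first is the *elimination* (Kron reduction) of a node $k$ without injection, which replaces $Y_{lm}$ by $Y_{lm}+Y_{lk}Y_{km}/Z_{kk}$ for $l\ne m$. This is why we require $P_k\ne0$.

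The second is a weighted form of equitable partition [7]. We call $N'$ a *splitting* of $N$ if there is a map $\varphi$ from $\mathcal S'$ onto $\mathcal S$, extended by $\varphi(0)=0$, and there are weights $\theta_j>0$ of sum $1$ over each $\varphi^{-1}(k)$, $k\in\mathcal S$, such that

$$P'_j=\theta_jP_k,\qquad\sum_{i\in\varphi^{-1}(l)}Y'_{ji}=\theta_jY_{kl}\qquad(j\in\mathcal S',\ k=\varphi(j),\ l\ne k).\tag{4}$$

In other words, node $k$ is replaced by parallel copies that share its injection and its lines in the same proportions. Lines between copies of one node are arbitrary.

We say that $N$ is *generic* if the $P_k$ are algebraically independent over the field $\mathbb Q(Y)$ generated by the conductances. For each $Y$, this holds for almost every $P$. Some hypothesis on $P$ is necessary. If $P_k=cY_{0k}$ for all $k$, then $N$ is a splitting of a network with one node, whatever the lines inside $\mathcal S$.

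**3. The branches at very high voltage.** From now on $z$ and $V$ may be complex.

LEMMA 3.1. *Let $B\subset\mathcal S$. The system $x\cdot Z_{BB}x=0$ has only the solution $x=0$. There is a constant $c$ such that $x\cdot(Z_{BB}x-f)=P_B$ implies $|x|\le c(1+|f|)$.*

*Proof.* A solution of the first system with support $T$ satisfies $Z_{TT}x_T=0$, hence vanishes. By homogeneity, $|x\cdot Z_{BB}x|\ge c_0|x|^2$ for some $c_0>0$, and the estimate follows. □

Thus $V_0$ and the forms $V_k(ZV)_k$ have no common zero except the origin. The polynomial ring $\mathbb C[V]$ is therefore a free module of rank $2^n$ over the ring that they generate. It follows that (1) has $2^n$ solutions, counted with multiplicity. Moreover, the product of the values of any polynomial at these solutions is a polynomial in $(z,P)$. In particular,

$$\chi(w,z):=\prod_{\text{solutions of (1)}}(w-W)$$

is a polynomial, monic of degree $2^n$ in $w$. For large $z$, the solutions are given by $2^n$ Puiseux series in $1/z$, repeated according to multiplicity. We call them the *branches*.

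For $A\in\mathcal A$, let $h^A$ be the unique solution of

$$C_A:=\min\{x^tZx\ ;\ x\text{ real},\ x_0=1,\ x=0\text{ outside }A\}.$$

We have $Zh^A=0$ on $A\setminus\{0\}$. The maximum principle gives $h^A>0$ on $A$, and so $Zh^A<0$ on $\partial A$. As the support of $h^A$ is exactly $A$, the number $C_A$ is strictly decreasing for inclusion. It vanishes only when $A$ contains all nodes.

For a sign vector $s\in\{\pm1\}^{\mathcal S}$, let $A(s)$ be the connected component of $0$ in $\{0\}\cup\{k\,;\,s_k=1\}$. Put

$$\sigma_k(s)=\begin{cases}1&\text{if }k\in A(s),\\-1&\text{if }k\in\partial A(s),\\0&\text{otherwise.}\end{cases}$$

LEMMA 3.2. *The branches of any network can be indexed by the sign vectors in such a way that, on branch $s$, we have $V/z\to h^{A(s)}$, $V_k\sim c_kz^{\sigma_k(s)}$ with $c_k\ne0$, and*

$$W^s=C_{A(s)}z^2+\sum_kP_k\bigl(1-\sigma_k(s)\bigr)+o(1).\tag{5}$$

*For small $\varepsilon>0$, we have $2v(\varepsilon)=W^{\mathbf 1}(\varepsilon^{-1/2})$.*

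*Proof.* By Lemma 3.1, $x=V/z$ has a finite limit $h$ on each branch. This limit solves

$$x_0=1,\qquad x_k(Zx)_k=0\quad(k\in\mathcal S).\tag{6}$$

Let $A$ be the component of $0$ in the support of a solution $h$ of (6), and let $B=\mathcal S\setminus(A\cup\partial A)$. Then $h=0$ on $\partial A$, so $h_B\cdot Z_{BB}h_B=0$ and $h_B=0$. Hence $h=h^A$.

We compute the multiplicity of $h^A$ in (6). Near this point, $x_k$ is invertible on $A$ and $(Zx)_k$ is invertible on $\partial A$. The corresponding equations reduce to linear ones, equivalent to $x=h^A$ on $A\cup\partial A$. There remains the system $x_B\cdot Z_{BB}x_B=0$, which has multiplicity $2^{|B|}$ by Bézout's theorem. So $2^{|B|}$ branches tend to $h^A$. This is also the number of $s$ with $A(s)=A$, which gives the indexing.

On such a branch, $V_k$ has order $z$ on $A$, and

$$V_k\sim\frac{P_k}{(Zh^A)_k\,z}\qquad(k\in\partial A).\tag{7}$$

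Lemma 3.1 then shows that $V_B$ is bounded. So is $P_k/V_k=(ZV)_k$ for $k\in B$. This gives the stated orders.

Next, differentiate $W=V^tZV$ and use (2):

$$W-\frac z2\frac{dW}{dz}=\sum_kP_k\Bigl(1-\frac z{V_k}\frac{dV_k}{dz}\Bigr)\longrightarrow\sum_kP_k(1-\sigma_k(s)).$$

The operator on the left multiplies $z^a$ by $1-a/2$. Hence $z^2$ is the only positive power in $W$, and (5) follows.

Finally, $\mathbf 1$ is a simple solution of (6). On branch $\mathbf 1$, the vector $V/z$ is thus a real analytic function of $z^{-2}$, and $W\to0$. On every other branch $|W|\to\infty$. This proves the last assertion. □

**Example.** Take the path $0,1,2$ with conductances $a$ and $b$. Up to $o(1)$, the four losses are $0$, then $\frac{ab}{a+b}z^2+2P_2$, and twice $az^2+2P_1+P_2$. All four parameters can be read from this list.

LEMMA 3.3. *For any network, the voltages on branch $\mathbf 1$ are rational functions of $z$ and $W^{\mathbf 1}$ with real coefficients.*

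*Proof.* Let $V$ be this branch. Consider an embedding of $\mathbb R(z,V)$, fixing $\mathbb R(z,W^{\mathbf 1})$, into the algebraically closed field of complex Puiseux series. It sends $V$ to a branch whose loss tends to $0$, hence to $V$. There is only one such embedding, so the two fields are equal. □

For $A\in\mathcal A$, let $X^A\subset\mathbb C^{n+1}$ be the curve defined by $V=0$ outside $A$ and $V_k(ZV)_k=P_k$ on $A\setminus\{0\}$. We write $X$ when $A$ contains all nodes. Thus $X$ is the set of solutions of (1) as $z$ varies.

LEMMA 3.4. *If $N$ is generic, then each $X^A$ is smooth and irreducible, and $\chi$ is irreducible over $\mathbb C$.*

*Proof.* Let $K=\mathbb Q(Y)$ and $a=A\setminus\{0\}$. The map $V_A\mapsto(V_k(ZV)_k)_{k\in a}$ is defined over $K$, and it is onto by Lemma 3.1 and Bézout's theorem. Its critical values lie in a proper algebraic set defined over $K$. Hence $X^A$ is smooth.

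The polynomials $V_k(ZV)_k$, $k\in a$, are algebraically independent over $K$, and so are the $P_k$. Identifying the two families shows that the coordinate ring of $X^A$ over $K(P_a)$ is a localization of $K[V_A]$. It is therefore a domain, and the Galois group of $K(P_a)$ permutes the irreducible components of $X^A$ transitively.

The point at infinity in the direction $h^A$ is rational over $K$. It is a smooth point of the projective closure, because $\operatorname{diag}(h^A_a)Z_{aa}$ is invertible. The single component through it is Galois invariant, so there is no other component.

It follows that $\chi$ is a power of an irreducible polynomial. The exponent is $1$, since the root $W^{\mathbf 1}$ is simple by (5). □

**4. Combinatorial tools.** The first lemma will restore the labels of the branches, and the second will give the conductances. For a connected graph $G$ on $\{0\}\cup\mathcal S$, let $\mathcal E(G)$ be the real span of the functions $\sigma_k$ on $\{\pm1\}^{\mathcal S}$.

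LEMMA 4.1. (i) *The $\sigma_k$ have mean zero and are linearly independent.*

(ii) *If $f\in\mathcal E(G)$ takes only the values $\pm1$ and $f(\mathbf 1)=1$, then $f=\sigma_k=s_k$ for some neighbor $k$ of $0$.*

(iii) *Let $G'$ be another connected graph on the same nodes. Let $\pi$ be a permutation of the sign vectors such that $\pi(\mathbf 1)=\mathbf 1$ and $\mathcal E(G')\circ\pi=\mathcal E(G)$. Then, after renumbering the nodes of $G'$, we have $\sigma'_k\circ\pi=\sigma_k$ for all $k$.*

*Proof.* If $D$ is a set of neighbors of $0$, let $G/D$ be the graph obtained by merging $D$ with $0$. On the face $\{s_D=\mathbf 1\}$, the functions $\sigma_k$ with $k\notin D$ are those of $G/D$.

(i) Whether $k$ belongs to $A(s)\cup\partial A(s)$ does not depend on $s_k$. So $\sigma_k$ is odd in $s_k$, and has mean zero. Suppose that $\sum a_l\sigma_l=0$, and let $k$ be a neighbor of $0$. Averaging over $\{s_k=1\}$ gives $a_k=0$. Induction on $n$, applied to $G/\{k\}$, gives $a=0$.

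(ii) Write $f=\sum a_k\sigma_k$, and let $D$ be the set of all neighbors of $0$. The mean of $f$ over $\{s_D=\mathbf 1\}$ is $\sum_Da_k=-f(-\mathbf 1)=\pm1$. Hence $f$ is constant on this face. By (i) for $G/D$, we get $a_k=0$ outside $D$, so $f=\sum_Da_ks_k$. The mean of $f^2$ and the maximum of $f$ give $\sum a_k^2=\sum|a_k|=1$. Only one coefficient is nonzero, and it equals $f(\mathbf 1)=1$.

(iii) We use induction on $n$. Apply (ii) to $\sigma'_j\circ\pi$, where $j$ is a neighbor of $0$ in $G'$. After renumbering, $\sigma'_k\circ\pi=\sigma_k$ for a node $k$ adjacent to $0$ in both graphs. Thus $\pi$ preserves the face $\{s_k=1\}$.

By (i), restriction to this face is an isomorphism from $\mathcal E(G)$ onto $\mathbb R\oplus\mathcal E(G/\{k\})$, and the second summand consists of the functions of mean zero. The same holds for $G'$. The induction hypothesis therefore gives $\sigma'_l\circ\pi=\sigma_l$ on the face, after renumbering. Since restriction is injective, these equalities hold everywhere. □

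LEMMA 4.2. *Two conductance matrices on the same nodes, with the same family $\mathcal A$ and the same numbers $C_A$, $A\in\mathcal A$, are equal.*

*Proof.* Put $d_k=Z_{kk}$ and $T_{kl}=Y_{kl}/\sqrt{d_kd_l}$. We have $d_0=C_{\{0\}}=d'_0$. For $a=A\setminus\{0\}$, the matrix $T_{aa}$ is nonnegative and $I-T_{aa}$ is positive definite, so the spectral radius of $T_{aa}$ is less than $1$. The Schur complement formula gives

$$1-C_A/d_0=\sum_{i\ge0}T_{0a}T_{aa}^iT_{a0}.\tag{8}$$

The right side is the total weight of the walks in $A$ that start at $0$ and stop at their first return to $0$.

Suppose that $T\ne T'$, and take $A\in\mathcal A$ minimal such that $T_{AA}\ne T'_{AA}$. Call $m\in A\setminus\{0\}$ removable if $A\setminus\{m\}\in\mathcal A$. By minimality, a pair of nodes of $A$ on which $T$ and $T'$ differ contains every removable node.

We claim that there is only one such pair. This is clear if at least two nodes are removable. Otherwise, note that every leaf of a spanning tree of $A$, other than $0$, is removable. So there is exactly one removable node $m$, and every spanning tree is a path from $0$ to $m$. Both graphs induced on $A$ are then paths from $0$ to $m$. They agree on $A\setminus\{m\}$, so only the last line can differ. This proves the claim.

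On this pair, say, $T_{kl}>T'_{kl}$. Some walk of positive weight in (8) uses the line $kl$. Hence $C_A<C'_A$, a contradiction.

Therefore $T=T'$. Both $\sqrt d$ and $\sqrt{d'}$ are positive eigenvectors of this irreducible nonnegative matrix. They are proportional by the Perron–Frobenius theorem, and $d_0=d_0'$. So $d=d'$ and $Y=Y'$. □

**5. Comparison with networks that are not larger.** In this section the injections have arbitrary signs. The second network is never assumed to be generic.

LEMMA 5.1. *Let $N$ be generic and $n'\le n$. If $\chi$ and $\chi'$ have a common factor, then $N'$ is isomorphic to $N$.*

*Proof.* By Lemma 3.4, $\chi$ divides $\chi'$. Comparing degrees gives $n'=n$ and $\chi'=\chi$. There is thus a permutation $\pi$ of the sign vectors with $W^s=W'^{\pi(s)}$. By (5),

$$C_{A(s)}=C'_{A'(\pi(s))},\qquad\sum_kP_k(1-\sigma_k)=\sum_kP'_k(1-\sigma'_k\circ\pi).\tag{9}$$

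The first relation gives $\pi(\mathbf 1)=\mathbf 1$. Averaging the second gives $\sum P_k=\sum P'_k$, so that

$$\sum_kP_k\sigma_k=\sum_kP'_k\,\sigma'_k\circ\pi.\tag{10}$$

The space $\mathcal E(G')\circ\pi$ is defined by linear equations with rational coefficients, and the $P_k$ are linearly independent over $\mathbb Q$. By (10), each $\sigma_k$ satisfies these equations. As the dimensions agree, $\mathcal E(G)=\mathcal E(G')\circ\pi$.

By Lemma 4.1 we may renumber so that $\sigma'_k\circ\pi=\sigma_k$ for all $k$. Then (10) gives $P'=P$. Moreover $A'(\pi(s))=A(s)$ for all $s$, so $\mathcal A'=\mathcal A$, and $C'_A=C_A$ by (9). Lemma 4.2 gives $Y'=Y$. □

THEOREM 5.2. *Let $N$ be a generic network with $n$ nodes, and let $N'$ be any network with at most $n$ nodes. If $v_j=v'_j$ for $1\le j\le4^n$, then $N'$ is isomorphic to $N$.*

*Proof.* The resultant $\prod_{s,s'}(W^s-W'^{s'})$ of $\chi$ and $\chi'$ is a polynomial in $z$. It has at most $4^n$ factors. Each is $O(z^2)$, and the factor $W^{\mathbf 1}-W'^{\mathbf 1}$ is $o(z^{-2\cdot4^n})$. The resultant tends to $0$ at infinity, hence vanishes identically. Apply Lemma 5.1. □

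**Remark.** For fixed $Y$, the set of $P$ for which this conclusion fails is semialgebraic and has measure zero. It is therefore contained in an algebraic hypersurface.

**6. Comparison with networks of any size.** When $N'$ is larger than $N$, the polynomial $\chi$ may be a proper factor of $\chi'$. The expansion then reveals only some of the branches of $N'$, and the counting in section 5 is no longer available. We use instead the real points of $X$.

The first assertion of the next lemma is the fact recalled in [2]. The argument for Laurent series is standard for maps whose real fibers are entirely real, see [8].

LEMMA 6.1. *Let $P>0$. For real $z$, all solutions of (1) are real and simple, and there is exactly one with each sign vector $s$. As $z$ runs over $\mathbb R$, this solution describes an arc $\Gamma_s$ on which $dV/dz\ge0$.*

*The branches are real Laurent series. In Lemma 3.2, we may give the index $s$ to the branch that follows $\Gamma_s$ as $z\to+\infty$. As $z\to-\infty$, this branch follows $\Gamma_{\hat s}$, where $\hat s$ is obtained from $s$ by changing the signs at the nodes with $\sigma_k(s)\ne0$.*

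*Proof.* The function $\frac12V^tZV-\sum P_k\log|V_k|$ is strictly convex and coercive on each orthant of $\mathbb R^{\mathcal S}$. Its critical points give $2^n$ solutions, hence all of them. Its Hessian $Z_{\mathcal S\mathcal S}+\operatorname{diag}(P/V^2)$ is positive definite with nonpositive off-diagonal entries. The inverse of the Hessian is therefore nonnegative, which gives $dV/dz\ge0$.

All determinations of a branch are real for large real $z$ of either sign. This excludes fractional powers. If $V/z\to h^A$ on a branch, then as $z\to+\infty$ we have $V>0$ on $A$, and $V<0$ on $\partial A$ by (7). So the sign vector $s$ satisfies $A(s)=A$. The last assertion follows from $V_k\sim c_kz^{\sigma_k(s)}$. □

Let $P>0$, and let $u$ be a function on the sign vectors. We say that a nonzero rational function $U$ on $X$ *represents* $u$ if the following holds. For every smooth loop $\gamma$ in $X$ that avoids a certain finite set, and along which $z$ crosses the real axis transversally,

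$$\frac1{2\pi i}\int_\gamma\frac{dU}U=\frac12\sum_{\text{crossings}}\pm\,u(s).\tag{11}$$

Here $\Gamma_s$ is the arc on which the crossing occurs, and the sign is $+$ when $\operatorname{Im}z$ increases.

LEMMA 6.2. *Let $N$ be generic with $P>0$, and let $N'$ be any network with the same expansion. Then $P'>0$. The voltages $V'_j$ of branch $\mathbf 1$ of $N'$ extend to rational functions on $X$, without zeros or poles, such that $\operatorname{Im}V'_j$ has the sign of $\operatorname{Im}z$.*

*Let $u_j(s)$ be the sign of $V'_j$ on $\Gamma_s$, and let $\psi=(u_j)_{j\in\mathcal S'}$. Then $V'_j$ represents $u_j$, and*

$$\psi(\pm\mathbf 1)=\pm\mathbf 1,\qquad C'_{A'(\psi(s))}=C_{A(s)},\qquad\psi(\hat s)=\widehat{\psi(s)},\tag{12}$$

*the last hat being taken in $N'$.*

*Proof.* By Lemma 3.3, $V'$ is a real rational function of $(z,W)$. Since $X$ is irreducible, $V'$ solves the power equation of $N'$, with loss $W$, identically on $X$. It is locally bounded by Lemma 3.1, so it has no pole on the smooth curve $X$. Its components $V'_j$, $j\in\mathcal S'$, have no zero because $P'_j\ne0$.

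On each branch of $N$, the vector $V'$ is a real Laurent series and a branch of $N'$. By Lemma 3.2, $V'_j=hz+c+o(1)$ with $h\ge0$ and $c$ real. Consider the harmonic function $\operatorname{Im}V'_j$ on $X\cap\{\operatorname{Im}z>0\}$. It vanishes on the finite boundary, which consists of real points, and its lower limit at infinity is nonnegative. As $V'_j$ is not constant, the minimum principle shows that this function is positive. Conjugation gives the case $\operatorname{Im}z<0$. Thus $V'_j$ crosses the real axis when $z$ does, and in the same direction. This proves (11).

Being nonconstant, $V'_j$ tends to $0$ on some branch. There, (7) gives $V'_j\sim-P'_j/(cz)$ with $c>0$. Hence $P'_j>0$.

We may now apply Lemma 6.1 to $N'$. It shows that branch $s$ of $N$ is sent to branch $\psi(s)$ of $N'$. Comparing the losses, and the signs as $z\to-\infty$, gives the last two relations in (12). The first holds because $V'_j\sim z$ on branch $\mathbf 1$, and $\hat{\mathbf 1}=-\mathbf 1$. □

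The next lemma is the main step. It restricts the functions that can be represented, by letting one injection tend to zero. Its proof is an elementary form of the Picard–Lefschetz argument.

LEMMA 6.3. *Let $N$ be generic with $P>0$, and let $u$ be represented on $X$. Let $k$ be a neighbor of $0$, and let $B_k$ be the set of nodes that the removal of $k$ disconnects from $0$. Write $s=(s_k,r)$.*

(i) *The difference $u(1,r)-u(-1,r)$ depends only on $r_{B_k}$.*

(ii) *If this difference is identically zero, then $u$, as a function of $r$, is represented on the curve of the generic network obtained by setting $P_k=0$ and eliminating $k$.*

*Proof.* Let $X_p$ be the curve $X$ with $P_k$ replaced by $p\in\mathbb C$.

*Step 1: the function extends to a family.* Let $U$ represent $u$. Applying (11) to small loops shows that $U$ has no zero or pole on $X$. So $U$ and $1/U$ are restrictions of polynomials $F$ and $\tilde F$, and there are polynomials $H_l$ such that, for $p=P_k$,

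$$F\tilde F-1=H_k\bigl(V_k(ZV)_k-p\bigr)+\sum_{l\ne k}H_l\bigl(V_l(ZV)_l-P_l\bigr).\tag{13}$$

With the degrees fixed, (13) is a system of algebraic equations for $p$ and the coefficients of these polynomials. It is defined over the algebraic closure $L$ of $\mathbb Q(Y,(P_l)_{l\ne k})$.

Take the Zariski closure over $L$ of the given solution. The function $p$ is not constant on it, because $P_k\notin L$. The given solution is a generic point of this variety, hence a smooth point at which $dp\ne0$. Choosing an algebraic curve through it on which $p$ is a local coordinate, we obtain solutions of (13) that are algebraic functions of $p$. They can be continued along any path that avoids finitely many values of $p$. The resulting polynomial $F_p$ has no zero on $X_p$.

*Step 2: $F_p$ represents $u$ for small $p>0$.* Let $\Delta(z,p)$ be the product of the Jacobian determinants of (1), with respect to $V_{\mathcal S}$, over the $2^n$ solutions. It is a polynomial. For $p>0$ it has no real root $z$, by Lemma 6.1. On branch $s$, as $z\to+\infty$, the modulus of the Jacobian is

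$$\prod_l|V_l|\ \det\bigl(Z_{\mathcal S\mathcal S}+\operatorname{diag}(P/V^2)\bigr)\asymp\prod_l\bigl(|V_l|+|V_l|^{-1}\bigr)\asymp z^{\sum_l|\sigma_l(s)|},$$

where $P_k$ is read as $p$. Hence the degree of $\Delta$ in $z$ is the same for all $p>0$. For $p$ in a thin complex neighborhood of $(0,\infty)$, the roots of $\Delta(\cdot,p)$ therefore vary continuously and are not real. The number of distinct roots is constant outside a finite set of values of $p$.

Join $P_k$ to a small positive number by a path in this neighborhood that avoids all exceptional values, and then follow the real axis towards $0$. Along any compact part of the path, the roots are carried by a smooth isotopy of the $z$ plane that is the identity near the real axis. This isotopy lifts to the unramified coverings $X_p\setminus\{\Delta=0\}$.

If the neighborhood is thin enough, the signs of $\operatorname{Re}V_{\mathcal S}$ at the points above $z=0$ do not change along the path. So the lift sends $\Gamma_s$ to $\Gamma_s$, and preserves the right side of (11). It preserves the left side by continuity. Thus $F_p$ represents $u$ on $X_p$ for all small $p>0$. Its coefficients are convergent Laurent series in $\tau=p^{1/e}$, for some integer $e\geq1$.

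*Step 3: the limit curve.* The curve $X_0$ is the union of two parts.

- The part $X^{\rm op}$, where $(ZV)_k=0$, is the curve of the network with $k$ eliminated. It is irreducible by Lemma 3.4.
- The part where $V_k=0$ is the product of $X^A$, where $A$ is the component of $0$ after removal of $k$, with the set of solutions of $x\cdot Z_{B_kB_k}x=P_{B_k}$. As in Lemma 6.1, this set consists of one simple point in each orthant. By Lemma 3.4, this part has one irreducible component $X^{\rm sh}_b$ for each $b\in\{\pm1\}^{B_k}$.

Fix $r$. Along the arc of $X^{\rm op}$ with signs $r$, the voltage $V_k=\sum_lY_{kl}V_l/Z_{kk}$ has derivative at least $Y_{k0}/Z_{kk}>0$. It therefore has one simple zero, at a point $q_r$. This point lies on $X^{\rm sh}_b$ with $b=r_{B_k}$. Because the zero is simple, $\xi=V_k$ and $\eta=(ZV)_k$ are local coordinates at $q_r$ on the surface defined by the other $n-1$ power equations. In these coordinates $X_p$ is given by $\xi\eta=p$.

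The Jacobian of (1) does not vanish identically on any component of $X_0$. Indeed, it is nonzero at the real points with $(\xi,\eta)\ne(0,0)$, and each component has such points near some $q_r$. Outside a finite set, a point of $X_0$ thus extends, at fixed $z$, to a point of $X_p$ that is analytic in $p$. By implicit differentiation, the Taylor coefficients are rational functions of the initial point. Consequently, along each component,

$$F_p=\tau^\nu\bigl(F^0+O(\tau)\bigr),\tag{14}$$

where $\nu$ is an integer and $F^0$ is a nonzero rational function on that component. Denote the exponents by $\nu^{\rm op}$ and $\nu_b$.

*Step 4: conclusion.* Fix a small $\rho>0$, and consider the annulus $p/\rho\le|\xi|\le\rho$ in $X_p$ near $q_r$. For small $p$, its outer circle crosses $\Gamma_{(1,r)}$ upwards at $\xi=\rho$ and $\Gamma_{(-1,r)}$ downwards at $\xi=-\rho$. It has no other real point. By (11), the winding number of $F_p$ on this circle is

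$$c_r=\tfrac12\bigl(u(1,r)-u(-1,r)\bigr).$$

Since $F_p$ has no zero on the annulus, the mean of $\log|F_p|$ on the outer circle exceeds its mean on the inner circle by $c_r\log(\rho^2/p)$. As $p\to0$, the outer circle tends to a circle in $X^{\rm op}$, and the inner one to the circle $|\eta|=\rho$ in $X^{\rm sh}_b$. By (14),

$$c_r\log(\rho^2/p)=(\nu^{\rm op}-\nu_b)\log\tau+O(1).$$

Hence $c_r=(\nu_b-\nu^{\rm op})/e$, which proves (i).

For (ii), take a loop in $X^{\rm op}$ that avoids the finitely many exceptional points, including the zeros and poles of $F^0$. It is a limit of loops in $X_p$ with the same $z$ coordinate. A crossing of the arc with signs $r$ corresponds to a crossing of $\Gamma_{(1,r)}$ or $\Gamma_{(-1,r)}$, and $u$ has the same value on both. Passing to the limit in (11), with the help of (14), shows that $F^0$ represents $u$. □

THEOREM 6.4. *Let $N$ be a generic network whose injections all have the same sign. A network $N'$, with any number of nodes and injections of any signs, has the same expansion as $N$ if and only if it is a splitting of $N$.*

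*Proof.* Let $N'$ be a splitting of $N$, and let $V$ be branch $\mathbf 1$ of $N$. By (4), $V\circ\varphi$ is branch $\mathbf 1$ of $N'$. The losses agree by (2).

Conversely, assume that the expansions agree. By the homogeneity of the $v_j$, we may change the signs of both $P$ and $P'$, and so suppose that $P>0$. We use the notation of Lemma 6.2, and show first that each $u_j$ is a coordinate $s_k$.

Let $M_d\subset\mathcal S$ and $M'_d\subset\mathcal S'$ be the sets of nodes at graph distance at most $d$ from $0$. Let $N_d$ be obtained from $N$ by removing the injections of $M_d$ and eliminating these nodes. We prove by induction on $d$ that:

(a) if $j\in M'_d$, then $u_j=s_k$ for some $k\in M_d$;

(b) if $j\notin M'_d$, then $u_j$ does not depend on $s_{M_d}$, and is represented on the curve of $N_d$.

Lemma 6.2 gives the case $d=0$. Assume (a) and (b) for some $d$, with $M'_d\ne\mathcal S'$. No $u_j$ is constant, by (12), so (b) implies $M_d\ne\mathcal S$. Put $D=M_{d+1}\setminus M_d$ and $D'=M'_{d+1}\setminus M'_d$. Write $s=(s_{M_d},s_D,r)$. For $j\notin M'_d$, regard $u_j$ as a function of $(s_D,r)$.

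Consider the sign vectors $s=(\mathbf 1,-\mathbf 1,r)$. For all of them $A(s)=\{0\}\cup M_d$, while (a) gives

$$A'(\psi(s))\supset\{0\}\cup M'_d.$$

This inclusion is an equality for $r=-\mathbf 1$, by (b) and $\psi(-\mathbf 1)=-\mathbf 1$. By (12), $C'_{A'(\psi(s))}$ does not depend on $r$. Since $C'$ is strictly decreasing, the inclusion is an equality for every $r$, and $\partial A'(\psi(s))=D'$. Now $\hat s=(-\mathbf 1,\mathbf 1,r)$, so the last relation in (12) gives

$$\tfrac12\bigl(u_j(\mathbf 1,r)-u_j(-\mathbf 1,r)\bigr)=\begin{cases}1&\text{if }j\in D',\\0&\text{if }j\notin M'_{d+1}.\end{cases}\tag{15}$$

The neighbors of $0$ in $N_d$ are exactly the nodes of $D$. The corresponding sets $B_k$, taken in $N_d$, do not meet $D$. They are pairwise disjoint, because a shortest path from $0$ contains only one neighbor of $0$. Applying Lemma 6.3(i) to each $k\in D$, we get, for $j\notin M'_d$,

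$$u_j(s_D,r)=g(r)+\sum_{k\in D}s_kf_k(r_{B_k}).$$

For fixed $r$, this is an affine function of $s_D$ with values $\pm1$. Hence exactly one of the numbers $g$, $f_k$ is nonzero. The left side of (15) equals $\sum_kf_k$.

If $j\in D'$, then $\sum f_k=1$. As the $f_k$ depend on disjoint sets of variables, each is constant, and so $u_j=s_k$ for some $k\in D$.

If $j\notin M'_{d+1}$, then $\sum f_k=0$, so all the $f_k$ vanish. Eliminating the nodes of $D$ one at a time, and using Lemma 6.3(ii), we obtain (b) for $d+1$. The induction ends when $M'_d=\mathcal S'$.

We now have a map $\varphi:\mathcal S'\to\mathcal S$ with $u_j=s_{\varphi(j)}$. Let $k=\varphi(j)$, and apply Lemma 6.2 both to $N'$ and to $N$ itself. At each point of $X$, the numbers $V'_j$ and $V_k$ either lie in the same open half plane, or are real with the same sign. The rational function $V'_j/V_k$ thus takes no negative value, and so is constant. Branch $\mathbf 1$ shows that $V'_j=V_k$.

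Set $\theta_j=P'_j/P_k>0$. The power equations give $(Z'V')_j=\theta_j(ZV)_k$ on $X$. The functions $V_0,\dots,V_n$ are linearly independent on $X$, because the vectors $h^A$ along a maximal chain of $\mathcal A$ form a triangular basis. Comparing the coefficients of $V_l$, $l\ne k$, gives (4).

Finally, the constant terms in (5) give

$$\sum_k\Bigl(P_k-\sum_{\varphi(j)=k}P'_j\Bigr)(1-\sigma_k)=0.$$

By Lemma 4.1(i), each coefficient in this sum vanishes. Hence $\varphi$ is onto, and the weights have sum $1$ over each $\varphi^{-1}(k)$. □

**7. Back to the measurements.** An operator at the reference node observes the power $z(ZV)_0$ delivered there. We call a real pair $(z,q)$ a *reading* of $N$ if (1) has a real solution with $z(ZV)_0=q$.

THEOREM 7.1. *Let $N$ be a generic network with $n$ nodes and at most $m$ lines, with injections of arbitrary signs. For all $(z_1,\dots,z_{m+n+1})$ outside an algebraic hypersurface, the following holds. If $(z_i,q_i)$, $1\le i\le m+n+1$, are readings both of $N$ and of a network $N'$ with at most $n$ nodes and at most $m$ lines, then $N'$ is isomorphic to $N$.*

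*Proof.* Suppose that $N$ and $N'$ have common readings at infinitely many $z$. By (2), the resultant in $q$ of $\chi(q+\sum P_k,z)$ and $\chi'(q+\sum P'_k,z)$ vanishes identically. The first polynomial is irreducible and $n'\le n$, so the two are equal. By (5), they have only one root that is bounded at infinity. Its limit is both $-\sum P_k$ and $-\sum P'_k$. Hence $\chi=\chi'$, and $N'$ is isomorphic to $N$ by Lemma 5.1.

The networks with at most $n$ nodes and $m$ lines form a semialgebraic set of dimension at most $m+n$. Consider the tuples $(N',z_1,\dots,z_{m+n+1})$ such that $N'$ is not isomorphic to $N$ and shares a reading with $N$ at each $z_i$. They form a semialgebraic set whose fiber over each $N'$ is finite, so its dimension is at most $m+n$. Its projection to $\mathbb R^{m+n+1}$ is therefore contained in an algebraic hypersurface. □

For generic injections and exact data, we deduce that:

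(a) one meter at the reference node identifies a meshed network, with its injections, among the networks that are not larger;

(b) the number of readings required exceeds the number of unknown parameters by at most one;

(c) the readings may all be taken on the usual high voltage solution, within an arbitrarily short interval of large reference voltages. The low voltage solutions are needed only in the proofs.

**Concluding Remark.** These are uniqueness results. They give neither an efficient algorithm nor an estimate of the effect of noise, and since they rest on analytic continuation, the reconstruction should be expected to be ill conditioned for large $n$. We do not know whether Theorem 6.4 remains true when $N$ has both loads and generators, because Lemma 6.1 then fails. The corresponding question for meshed networks in alternating current is also left open.
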